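# Sharp Exponents for Online KL-Robust Reinforcement Learning with a Bounded Dual Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributionally robust reinforcement learning with KL uncertainty sets, a common regularity condition keeps the optimal dual variable above a constant $\underline\eta$. Under this condition, Ghosh, Atia and Wang bound the regret over $K$ episodes of length $H$ by $\exp(H^2/\underline\eta)\sqrt K$ times a polynomial, while their lower bound has no exponential factor. For entropic risk, a similar factor turned out to be removable. We show that here it is not. The optimal factor is $\exp(H^2/(8\underline\eta)\pm O(H\log H))$, and three states and two actions force it.

The cause is variation of the dual variable along a trajectory. If the variable lies in $[\underline\eta,\overline\eta]$, the $\exp(\Theta(H^2))$ factor can be removed exactly when $\overline\eta\le2\underline\eta$. For $2\sqrt{\underline\eta\log K}\le H=o(\log K)$, the minimax regret is $K^{\max\{1/2,\,1-\underline\eta/\overline\eta\}+o(1)}$. We also determine the exponent of the sample complexity at every accuracy $\varepsilon\le1$, and prove the same threshold for KL penalties with step-dependent weights. For KL balls, one efficient algorithm attains all the upper bounds without knowing $\underline\eta$ or $\overline\eta$.

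## 1 Introduction

Distributionally robust reinforcement learning (DRRL) evaluates a policy under the worst transition kernel near a nominal one [5, 6]. An online learner sees only nominal trajectories, so it may almost never visit the states that matter in the worst case [2, 3].

For KL uncertainty sets, the worst-case transition is an exponential tilt of the nominal one. The tilt is set by a dual variable $\eta$, which we call the *temperature*. Ghosh, Atia and Wang [1] adopt from offline DRRL [4] the condition $\eta\ge\underline\eta$, and use it in place of a coverage assumption. Their proof loses a factor $e^{H/\underline\eta}$ at each of $H$ steps and arrives at

$$\mathrm{Regret}(K)=\tilde O\Big(e^{H^2/\underline\eta}\sqrt{H^4SAK/(P^\star_{\min}\sigma^2)}\Big).\tag{1}$$

Here $\sigma$ is the radius and $P^\star_{\min}$ is the smallest positive nominal probability. Their theorem suppresses $\underline\eta$ and prints $\exp(2H^2)$ under the root. They argue that an exponential factor is inherent, but their lower bound is polynomial in $H$.

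There is good reason to doubt the exponent $H^2$. At a constant temperature the robust backup is essentially an entropic risk measure. The first regret bounds for entropic risk also contained $e^{\Theta(H^2)}$ [7], and a better analysis reduced this to $e^{O(H)}$ [8]. We therefore ask:

> ***How much of the $\exp(H^2)$ factor can be removed, and what decides whether it is needed?***

### 1.1 Contributions

- **The optimal exponent.** We show that $H^2/\underline\eta$ in (1) can be lowered to $H^2/(8\underline\eta)$ and, to leading order, no further. The lower bound survives any polynomial dependence on $1/P^\star_{\min}$ (Theorems 1 and 2).

- **A threshold at temperature ratio two.** For temperatures in $[\underline\eta,\overline\eta]$, the optimal coefficient of $H^2$ is $\frac18(1/\underline\eta-2/\overline\eta)_+$. Above the threshold, regret grows like $K^{1-\underline\eta/\overline\eta}$ for a long period before it reaches the $\sqrt K$ rate (Corollary 2).

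- **Sample complexity at every accuracy.** Under $\eta\ge\underline\eta$ alone, an $\varepsilon$-optimal policy takes $\varepsilon^{-2}\exp((1\pm o(1))m(H-m)/\underline\eta)$ episodes, up to logarithms, where $m=\min\{H/2,\ \log(H/\varepsilon)/\log\log(H/\varepsilon)\}$. This is superexponential in $H$ even at $\varepsilon=1$ (Corollary 1 and Theorem 3).

- **KL penalties.** The same threshold holds when the temperatures are prescribed penalty weights. This needs no assumption on the MDP, and the bounds in the intermediate regime match up to polynomial factors (Theorem 4).

## 2 Related Work

**Online DRRL.** Lu et al. [3] prove hardness for total variation sets and give an algorithm under a vanishing minimal value condition. He et al. [2] prove upper and lower bounds in terms of a visitation ratio $C_{vr}$, and show that it can be exponentially large. The bound (1) is the closest result to ours. Later work on KL sets treats generative models [13] and average reward under strong support conditions [14]. We know of no earlier $e^{\Omega(H^2)}$ lower bound under a bounded dual variable.

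**Entropic risk.** Fei et al. [8] removed the $e^{\Theta(H^2)}$ factor of [7] using the exponential Bellman equation. Essakine and Vernade [9] obtained the tight exponential order for policy identification. These results use a single temperature. Our Lemma 3(b) extends the telescoping idea of [8] to varying temperatures.

**Nested risk measures.** The regret bounds of Xu et al. [11] and of Liang and Luo [10] involve products of one-step Lipschitz constants. Du et al. [12] use a chain of unlikely transitions to prove an exponential lower bound for iterated CVaR. Our instances are also chains. Their new feature is that the value along the chain repeatedly falls and rises, at different temperatures.

## 3 Preliminaries and Problem Formulation

### 3.1 Robust MDPs with KL Uncertainty Sets

A robust MDP (RMDP) has $S\ge4$ states, $A\ge2$ actions, horizon $H$, initial state $s_1$, known rewards $r_h(s,a)\in[0,1]$, and an unknown nominal kernel $P^\star$. Write $pV$ for the mean of $V$ under $p$. For a radius $\sigma>0$, the robust expectation and its dual form [5, 6] are

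$$\rho_p(V)=\min_{\mathrm{KL}(q\|p)\le\sigma}qV=\sup_{\eta>0}\big\{-\eta\log p(e^{-V/\eta})-\eta\sigma\big\}.\tag{2}$$

The robust value of a Markov policy $\pi$ satisfies $V^\pi_{H+1}=0$ and

$$V_h^\pi(s)=\sum_a\pi_h(a|s)\big[r_h(s,a)+\rho_{P_h^\star(\cdot|s,a)}(V_{h+1}^\pi)\big].$$

The optimal value $V^\star$ satisfies the same recursion with a maximum over actions.

### 3.2 The Dual Variable

**Definition 1 (Temperature).** A pair $(p,V)$ is *flat* if $V$ is constant on the support of $p$. It has *temperature* $\eta\in(0,\infty)$ if $\eta$ attains the supremum in (2).

The objective in (2) is concave in $\eta$. Its derivative is $\mathrm{KL}(q\|p)-\sigma$, where $q\propto pe^{-V/\eta}$. So the pair has temperature $\eta$ exactly when $\mathrm{KL}(q\|p)=\sigma$. In that case $q$ is a worst-case distribution, and on the support of $p$,

$$\log\frac{q(s)}{p(s)}=\sigma+\frac{\rho_p(V)-V(s)}{\eta}.\tag{3}$$

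For a flat pair we take $q=p$.

**Assumption 1.** Let $0<\underline\eta<\overline\eta\le\infty$. For every deterministic Markov policy $\pi$ and every $(h,s,a)$, the pair $(P^\star_h(\cdot|s,a),V^\pi_{h+1})$ is flat or has temperature in $[\underline\eta,\overline\eta]$.

**Remark 1.** Temperatures never exceed $H/\sigma$, so $\overline\eta=\infty$ gives the range $[\underline\eta,H/\sigma]$ used in [1]. That paper does not restrict the value functions to which the range applies. Some restriction is needed, because scaling $V$ scales its temperature and because $V_{H+1}=0$ is flat. Assumption 1 is the algorithm-independent reading that covers the values of all deterministic policies. Our hard instances satisfy it for randomized policies too.

### 3.3 Online Distributionally Robust RL

In episode $k$ the learner picks a Markov policy $\pi^k$ and runs it under $P^\star$. Its regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big].$$

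Let $R(K)$ be the minimax expected regret over RMDPs satisfying Assumption 1. Let $K_\varepsilon$ be the least number of episodes after which some learner outputs a policy of expected suboptimality at most $\varepsilon$ on every such RMDP.

We fix $\sigma,\underline\eta,\overline\eta$, and the constants in $c$, $C$ and $O(\cdot)$ may depend on them. In statements with $o(1)$, $S$ and $A$ are fixed too. We write

$$\kappa=\frac{\overline\eta}{\underline\eta},\qquad \nu=\max\{2,\kappa\},\qquad J=\frac18\Big(\frac1{\underline\eta}-\frac2{\overline\eta}\Big)_+,\qquad M=\exp\frac{(1+\sigma\overline\eta)H}{\underline\eta},$$

$$m_\varepsilon=\min\Big\{\frac H2,\ \frac{\log(H/\varepsilon)}{\log\log(H/\varepsilon)}\Big\}.$$

## 4 Optimistic Robust Value Iteration

### 4.1 Algorithm Design

We use optimism over models, as in UCRL2 [15] and its risk-sensitive and robust versions [10, 14]. Fix $\delta\in(0,1)$ and put $\iota=\log(4S^2AHK/\delta)$. Episode $k$ has three stages.

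**Stage 1: Estimation.** Let $N_h^k(s,a)$ count the earlier visits to $(h,s,a)$. Let $\widehat P_h^k(\cdot|s,a)$ be the empirical transition law, taken to be uniform if there were no visits. Define

$$\mathcal C_h^k(s,a)=\Big\{p\in\Delta(\mathcal S):\ \Big|\sqrt{p(s')}-\sqrt{\widehat P^k_h(s'|s,a)}\Big|\le\sqrt{\frac{\iota}{N_h^k(s,a)\vee1}}\ \text{ for all }s'\Big\}.$$

**Stage 2: Planning.** Starting from $\overline V^k_{H+1}=0$, compute

$$\overline Q_h^k(s,a)=r_h(s,a)+\max_{p\in\mathcal C_h^k(s,a)}\rho_p(\overline V^k_{h+1}),\qquad \overline V^k_h(s)=\max_a\overline Q^k_h(s,a).$$

**Stage 3: Execution.** Run a deterministic policy $\pi^k$ that is greedy for $\overline Q^k$.

Each confidence set is a box intersected with the simplex. To maximize over it, set every coordinate to its lower limit and assign the remaining mass in decreasing order of $\overline V^k_{h+1}$. This minimizes $p(e^{-\overline V^k_{h+1}/\eta})$ for all $\eta$ at once. Each backup therefore takes one sort and one evaluation of (2).

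### 4.2 Theoretical Guarantees

Let $\Gamma\le\min\{S,1/P^\star_{\min}\}$ be the largest support size of a row of $P^\star$, and put $B=256\,\Gamma SAH^2\iota^2$.

**Theorem 1 (Regret bound).** *Under Assumption 1, the following hold together with probability at least $1-\delta$.*

*(a) If $2\le\kappa\le\infty$, then*
$$\mathrm{Regret}(K)\le H\sqrt{BK}\,\exp\big\{J(H+1)^2+(1+\sigma+1/\overline\eta)H\big\}.$$

*(b) If $\overline\eta<\infty$, then*
$$\mathrm{Regret}(K)\le H(MB)^{1/\nu}K^{1-1/\nu}.$$

*(c) For every $\alpha\in(0,1]$ and integer $1\le m\le H/2$, with $\mu=(\sigma+1)\underline\eta/\alpha$,*
$$\mathrm{Regret}(K)\le HK\Big(\frac{e\mu}m\Big)^m+H\sqrt{BK}\,\exp\Big\{\sigma m+\frac{m(H-m+1+\alpha H)}{2\underline\eta}\Big\}.$$

Returning one of the $K$ policies uniformly at random gives a sample complexity bound.

**Corollary 1 (Sample complexity).** *Let $\overline\eta=\infty$. As $H\to\infty$, uniformly in $\varepsilon\in(0,1]$,*
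$$K_\varepsilon\le\frac{\log^2(e/\varepsilon)}{\varepsilon^2}\exp\Big\{(1+o(1))\frac{m_\varepsilon(H-m_\varepsilon)}{\underline\eta}\Big\}.$$

## 5 Lower Bounds for Online RMDPs

### 5.1 Regret

For $\overline\eta<\infty$, define

$$\Phi(K)=\min\Big\{K,\ \ M^{1/\nu}K^{1-1/\nu},\ \ e^{JH^2}\sqrt{MK}\Big\}.$$

**Theorem 2 (Minimax lower bound).** *The following hold for all $H\ge C$ and $K\ge1$.*

*(a) If $\overline\eta=\infty$, then*
$$R(K)\ge e^{-CH\log H}\min\big\{K,\ e^{H^2/(8\underline\eta)}\sqrt K\big\}.$$

*(b) If $\overline\eta<\infty$, then*
$$R(K)\ge\Phi(K)\exp\Big\{-C\big(\log H+\min\{H,\sqrt{\log K}\}\big)\log H\Big\}.$$

*The hard instances use three states and two distinct actions, and have $P^\star_{\min}\ge e^{-CH}$.*

**Corollary 2 (Minimax regret exponent).** *Let $K\to\infty$. If $\overline\eta<\infty$, $H\ge C$ and $\log H=o(\sqrt{\log K})$, then $R(K)=\Phi(K)K^{o(1)}$. If $\overline\eta\le\infty$ and $2\sqrt{\underline\eta\log K}\le H=o(\log K)$, then*
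$$R(K)=K^{\max\{1/2,\ 1-\underline\eta/\overline\eta\}+o(1)}.$$

**Proof sketch.** We place a single decision at the end of a chain. It is reached with nominal probability $\bar p$ and worst-case probability $\bar q$.

A fall in value of size $D$ at temperature $\underline\eta$ multiplies $\bar p$ by about $e^{-D/\underline\eta}$, and multiplies $\bar q$ only by about $1/D$. Values lie in $[0,H]$, so the chain must rise before it can fall far again. A rise of size $D$ at temperature $\overline\eta$ multiplies $\bar q$ by about $e^{-D/\overline\eta}$.

Alternating the two moves gives $\bar q\approx\bar p^{\,\underline\eta/\overline\eta}$. When $\bar p=1/K$ the decision cannot be learned, and the regret is about $K\bar q=K^{1-\underline\eta/\overline\eta}$. The exponent has the form of the Carnot efficiency of an engine working between the two temperatures.

The falls can total $H+(H-2)+\dots\approx H^2/4$. For large $K$, the regret is then about $\bar q\sqrt{K/\bar p}\approx e^{JH^2}\sqrt K$ when $\kappa>2$. Appendix B gives the full proof.

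### 5.2 Sample Complexity

**Theorem 3 (Sample complexity lower bound).** *Let $\overline\eta=\infty$. As $H\to\infty$, uniformly in $\varepsilon\in(0,1]$,*
$$K_\varepsilon\ge\frac1{\varepsilon^2}\exp\Big\{(1-o(1))\frac{m_\varepsilon(H-m_\varepsilon)}{\underline\eta}\Big\}.$$

Together with Corollary 1, this gives $\log K_\varepsilon\sim H\log H/(\underline\eta\log\log H)$ for fixed $\varepsilon$. The exponent grows as $\varepsilon$ falls, and it saturates at $H^2/(4\underline\eta)$ when $\varepsilon$ is about $H^{-H/2}$.

### 5.3 KL Penalties

The threshold also appears without any regularity assumption. Fix known weights $\eta_h\in[\underline\eta,\overline\eta]$ with $\overline\eta<\infty$, and replace $\rho_p$ at step $h$ by

$$\min_q\{qV+\eta_h\mathrm{KL}(q\|p)\}=-\eta_h\log p(e^{-V/\eta_h}).\tag{4}$$

This is nested entropic risk with a step-dependent risk parameter.

**Theorem 4 (Step-dependent penalties).** *On every MDP, with probability at least $1-\delta$, the algorithm of Section 4 with backup (4) has regret at most*
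$$2H(H+\overline\eta)\,(e^{H/\underline\eta}B)^{1/\nu}K^{1-1/\nu}.$$
*Conversely, let $\kappa>2$, and let $\eta_h=\underline\eta$ for odd $h$ and $\eta_h=\overline\eta$ for even $h$. If $H\ge C$ and $Ce^{H/\underline\eta}\le K\le e^{H^2/(4\underline\eta)-CH\log H}$, then every learner has expected regret at least*
$$c\,e^{H/\overline\eta}K^{1-\underline\eta/\overline\eta}$$
*on some MDP with three states and two actions.*

For $\kappa>2$ the two bounds differ by a factor polynomial in $S$, $A$, $H$ and $\log K$.

## 6 Comparisons with Prior Works

**Table 1.** Regret for KL balls at a fixed radius. Factors polynomial in $S$, $A$, $H$ and $\log K$ are omitted, as are the lower-order exponential factors in Theorems 1 and 2.

| Assumption | Work | Upper bound | Lower bound |
|---|---|---|---|
| Visitation ratio $C_{vr}$ | [2] | $(C_{vr}+\sqrt{C_{vr}K})/P^\star_{\min}$ | $\sqrt{C_{vr}K}$ |
| $\eta\ge\underline\eta$ | [1] | $e^{H^2/\underline\eta}\sqrt{K/P^\star_{\min}}$ | no exponential in $H$ |
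| $\eta\ge\underline\eta$ | this paper | $\min\{K,\ e^{H^2/(8\underline\eta)}\sqrt K\}$ | the same |
| $\underline\eta\le\eta\le\overline\eta$ | this paper | $\Phi(K)$ | the same |

Theorem 1(a) divides the leading exponent in (1) by eight and keeps its dependence on $S$, $A$ and $P^\star_{\min}$. In the other direction, consider any guarantee of the form
$$F(H)\,\mathrm{poly}(S,A,1/P^\star_{\min},\log K)\sqrt K$$
under $\eta\ge\underline\eta$. Taking $K=\lceil e^{H^2/(4\underline\eta)}\rceil$ in Theorem 2(a) gives $\log F(H)\ge H^2/(8\underline\eta)-O(H\log H)$. This confirms the view of [1] that the exponential is inherent. It also shows that $\underline\eta$ cannot be suppressed: the printed factor $e^{H^2}$ is too small when $\underline\eta<1/8$.

The restriction to polynomial dependence on $1/P^\star_{\min}$ is needed. Trajectory likelihood ratios are at most $(P^\star_{\min})^{-H}$, so the proof of Theorem 1 also gives regret at most $H\sqrt{BK}\,(P^\star_{\min})^{-H/2}$.

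The hard instance that [1] adopts from [2] has a single random transition. By (3), its likelihood ratio is at most $e^{\sigma+H/\underline\eta}$ under Assumption 1, so it cannot produce an $H^2$ exponent.

For step-dependent entropic risk, the bound of [10] is $e^{\Theta(H^2)}\sqrt K$. Theorem 4 shows that this can be improved to $e^{O(H)}\sqrt K$ for all weight sequences in $[\underline\eta,\overline\eta]$ if and only if $\overline\eta\le2\underline\eta$.

## 7 Conclusion

We determined the exponential cost of online KL-robust learning under a bounded dual variable. A lower bound on the dual variable leaves a factor $\exp(H^2/(8\underline\eta))$ in the $\sqrt K$ regret bound. Confining the variable to a range of ratio at most two reduces the factor to $e^{O(H)}$, and no larger ratio does. We have not optimized polynomial factors, and our lower bounds do not cover radii that shrink with $H$.

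## Appendix A. Proofs of the Upper Bounds

For a deterministic policy $\pi$, let $\mathbb P^\pi$ be the nominal law of a trajectory. Let $\mathbb Q^\pi$ be its law under the worst-case rows for $V^\pi$ chosen in Section 3.2. The expected return under $\mathbb Q^\pi$ is $V^\pi_1(s_1)$.

### A.1 The Event $\mathcal E$

Let $\mathcal F_{k-1}$ be the history before episode $k$, and put
$$X_k=\frac1H\sum_{h=1}^H\frac1{N_h^k(s_h^k,a_h^k)\vee1}\in[0,1].$$
Let $\mathcal E$ be the event that every confidence set contains its true row and that $\sum_k\mathbb E[X_k|\mathcal F_{k-1}]\le4SA\iota$.

**Lemma 1.** $\Pr(\mathcal E)\ge1-\delta$.

*Proof.* Let $\hat p$ be the mean of $n$ independent Bernoulli$(p)$ variables, and let $\mathrm{kl}$ be the binary KL divergence. Chernoff's bound gives $\Pr(n\,\mathrm{kl}(\hat p,p)>\iota)\le2e^{-\iota}$, and $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. A union bound over $(h,s,a,s')$ and $n\le K$ gives failure probability at most $\delta/2$. When there are no visits, the confidence set is the whole simplex.

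Since $X_k\in[0,1]$, we have $\mathbb E[e^{-X_k}|\mathcal F_{k-1}]\le\exp(-\mathbb E[X_k|\mathcal F_{k-1}]/2)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_k\mathbb E[X_k|\mathcal F_{k-1}]\le2\sum_kX_k+2\log(2/\delta).$$
Summing a harmonic series for each $(h,s,a)$ gives $\sum_kX_k\le SA(2+\log K)\le SA\iota$. ∎

### A.2 Proof of Theorem 1

We work on $\mathcal E$ and use Lemmas 2 and 3 from Section A.4.

**Step 1: One episode.** Since $\rho_p$ is monotone, backward induction gives $\overline V^k\ge V^\star$.

Fix $k$. For each $(h,s)$ and $a=\pi_h^k(s)$, let $p$ be the true row, $\tilde p$ the maximizer in Stage 2, and $q$ the worst-case row for $(p,V_{h+1}^{\pi^k})$. Lemma 2 supplies a row $\tilde q$ in the KL ball around $\tilde p$, and a function $g_h^k(s,\cdot)$ with $\tilde q\ge(1-g_h^k(s,\cdot))q$. Let $\widetilde{\mathbb Q}$ be the trajectory law under the rows $\tilde q$, and put
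$$G_k=\min\Big\{1,\ \sum_hg_h^k(s_h,s_{h+1})\Big\}.$$

We have $\overline V^k_h(s)\le r_h(s,a)+\tilde q\,\overline V^k_{h+1}$. Hence $\overline V_1^k(s_1)$ is at most the expected return under $\widetilde{\mathbb Q}$. Also $\widetilde{\mathbb Q}\ge(1-G_k)\mathbb Q^{\pi^k}$ on every trajectory, so the total variation distance between the two laws is at most $\mathbb E_{\mathbb Q^{\pi^k}}G_k$. Returns lie in $[0,H]$, which gives
$$V_1^\star(s_1)-V_1^{\pi^k}(s_1)\le H\,\mathbb E_{\mathbb Q^{\pi^k}}G_k.\tag{5}$$

**Step 2: Nominal error.** Both $p$ and $\tilde p$ lie in the confidence set. Lemma 2 therefore gives $p(g_h^k(s,\cdot)^2)\le64\Gamma\iota/(N_h^k(s,a)\vee1)$. By Cauchy–Schwarz,
$$\sum_k\mathbb E_{\mathbb P^{\pi^k}}G_k^2\le64H^2\Gamma\iota\sum_k\mathbb E[X_k|\mathcal F_{k-1}]\le B.\tag{6}$$

**Step 3: Change of measure.** Each part of Lemma 3 has the form $\mathbb E_{\mathbb Q}G\le\tau+(M'\,\mathbb E_{\mathbb P}G^2)^{1/n}$ with $n\ge2$. By (5), (6) and concavity,
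$$\mathrm{Regret}(K)\le HK\tau+H(M'B)^{1/n}K^{1-1/n}.$$
The three parts of Lemma 3 give the three claims. ∎

### A.3 Proof of Corollary 1

Take $\delta=1/K$, so the failure event adds at most $H$ to the expected regret. Fix a small $\alpha>0$. Put $\Lambda=\log(H/\varepsilon)\ge\log H$ and $m=\lceil(1+\alpha)\Lambda/\log\Lambda\rceil$. For large $H$ we have $m\log(m/(e\mu))\ge\Lambda+\log4$, that is, $H(e\mu/m)^m\le\varepsilon/4$.

If $m\le H/2$, use Theorem 1(c). Otherwise $m_\varepsilon\ge(1-O(\alpha))H/2$, and we use Theorem 1(a). In both cases, a uniformly chosen $\pi^k$ has expected suboptimality at most
$$\frac\varepsilon4+\frac HK+H\sqrt{\frac{BM'}K},\qquad\text{where}\quad \log M'\le(1+O(\alpha))\frac{m_\varepsilon(H-m_\varepsilon)}{\underline\eta}.$$
This is at most $\varepsilon$ for some $K\le\mathrm{poly}(H)\,M'\varepsilon^{-2}\log^2(e/\varepsilon)$. Since $\alpha$ was arbitrary, the claim follows. ∎

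### A.4 Key Lemmas

**Lemma 2 (Moving the center of a KL ball).** *Let $p,\tilde p,q$ be distributions with $\mathrm{KL}(q\|p)\le\sigma$. There are a distribution $\tilde q$ and a function $g:\mathcal S\to[0,1]$ such that*
$$\mathrm{KL}(\tilde q\|\tilde p)\le\sigma,\qquad \tilde q\ge(1-g)q,\qquad p(g^2)\le16\sum_{s:\,p(s)>0}\big(\sqrt{p(s)}-\sqrt{\tilde p(s)}\big)^2.$$

*Proof.* On the support of $p$, put $\ell=q/p$ and $g_0=(1-\tilde p/p)_+$. Set both to zero elsewhere. Define the measure
$$w=\ell\,(p\wedge\tilde p)+(\tilde p-p)_+.$$
Then $w\ge(1-g_0)q$. Its total mass $Z$ is at most $1+t$, where $t=\sum(\tilde p-p)_+=p(g_0)$.

Let $f(u)=u\log u-u+1\ge0$. By convexity and $f(1)=0$,
$$D(w):=\sum\tilde p\,f(w/\tilde p)\le\sum(p\wedge\tilde p)f(\ell)\le\mathrm{KL}(q\|p)\le\sigma.$$

If $Z\le1$, raise the coordinates with $w<\tilde p$ toward $\tilde p$ until the mass is one, and call the result $\tilde q$. This is possible because $\sum(w\vee\tilde p)\ge1$. It does not increase $D$, because $f$ decreases on $[0,1]$.

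If $Z>1$, take $\tilde q=w/Z$. Then $D(w)=Z\,\mathrm{KL}(\tilde q\|\tilde p)+f(Z)\ge\mathrm{KL}(\tilde q\|\tilde p)$.

In both cases $\mathrm{KL}(\tilde q\|\tilde p)\le\sigma$ and $\tilde q\ge(1-t)(1-g_0)q$. Take $g=\min\{1,t+g_0\}$. Then $p(g^2)\le4p(g_0^2)$, and $g_0\le2|1-\sqrt{\tilde p/p}|$ gives the last claim. ∎

**Lemma 3 (Change of measure).** *Under Assumption 1, let $\pi$ be deterministic, and write $\mathbb P=\mathbb P^\pi$ and $\mathbb Q=\mathbb Q^\pi$. Let $G\in[0,1]$ be a function of the trajectory.*

*(a) If $\kappa\ge2$, then $\mathbb E_{\mathbb Q}G\le(M'\mathbb E_{\mathbb P}G^2)^{1/2}$, where $\log M'=2J(H+1)^2+2(1+\sigma+1/\overline\eta)H$.*

*(b) If $\overline\eta<\infty$, then $\mathbb E_{\mathbb Q}G\le(M\,\mathbb E_{\mathbb P}G^2)^{1/\nu}$.*

*(c) With $\alpha,m,\mu$ as in Theorem 1(c), $\mathbb E_{\mathbb Q}G\le(e\mu/m)^m+(M'\mathbb E_{\mathbb P}G^2)^{1/2}$, where $\log M'=2\sigma m+m(H-m+1+\alpha H)/\underline\eta$.*

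*Proof.* Write $L=d\mathbb Q/d\mathbb P=\prod_hL_h$, where $L_h$ is the likelihood ratio of step $h$. Under $\mathbb P$, each $L_h$ has conditional mean one given the past. Let $\eta_h$ be the temperature of step $h$, which is determined by $(h,s_h)$. Put
$$d_h=V_h^\pi(s_h)-r_h(s_h,a_h)-V^\pi_{h+1}(s_{h+1}).$$
At a flat step, $L_h=1$ and $d_h=0$, and we set $\eta_h=\underline\eta$. Also set $d_{H+1}=0$ and $L_{H+1}=1$. Then
$$\log L_h\le\sigma+\frac{d_h}{\eta_h},\qquad \sum_hd_h\le H,\qquad (d_h)_++(d_{h+1})_+\le H-h+1.\tag{7}$$
The first inequality follows from (3), and the second by telescoping. The third holds because each of $d_h$, $d_{h+1}$ and $d_h+d_{h+1}$ is at most $H-h+1$.

**(a)** Let $\phi(u)=\min\{u,2u\}$, so that $L_h^2=(1\vee L_h)\,e^{\phi(\log L_h)}$. The function $\phi$ is increasing and 2-Lipschitz. Therefore
$$\phi(\log L_h)\le2\sigma+\phi(d_h/\eta_h)\le2\sigma+8J\,(d_h)_++2d_h/\overline\eta.$$
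Pairing consecutive steps in (7) gives
$$\sum_h(d_h)_+\le H+(H-2)+\dots\le(H+1)^2/4.$$
Also $\mathbb E_{\mathbb P}\prod_h(1\vee L_h)\le\mathbb E_{\mathbb P}\prod_h(1+L_h)=2^H$. Hence $\mathbb E_{\mathbb P}L^2\le M'$, and Cauchy–Schwarz gives the claim.

**(b)** Put $\beta_h=(\nu-\eta_h/\underline\eta)/(\nu-1)$. This lies in $[0,1]$ because $1\le\eta_h/\underline\eta\le\nu$. By (7), $\sum_h\eta_h\log L_h\le(1+\sigma\overline\eta)H$. Thus
$$L^{\nu/(\nu-1)}=\exp\Big\{\frac{\sum_h\eta_h\log L_h}{(\nu-1)\underline\eta}\Big\}\prod_hL_h^{\beta_h}\le M^{1/(\nu-1)}\prod_hL_h^{\beta_h}.$$
The exponent $\beta_h$ is determined before transition $h$. By Jensen's inequality, $L_h^{\beta_h}$ has conditional mean at most one. So $\mathbb E_{\mathbb P}L^{\nu/(\nu-1)}\le M^{1/(\nu-1)}$. Hölder's inequality and $G^\nu\le G^2$ give the claim.

**(c)** For $j\le\lceil H/2\rceil$, put
$$Y_j=(\log L_{2j-1})_++(\log L_{2j})_+,\qquad b_j=2\sigma+\frac{H-2j+2+\alpha H}{\underline\eta}.$$
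By (7), $Y_j/b_j\in[0,1]$. Under $\mathbb Q$, the conditional mean of $(\log L_h)_+$ is at most $\sigma+1$, since the KL divergence is at most $\sigma$ and $u\log(1/u)\le1$.

Let $T=\sum_jY_j/b_j$. We have $b_j\ge\alpha H/\underline\eta$, and $e^{tu}\le1+(e^t-1)u$ for $u\in[0,1]$. Successive conditioning gives $\mathbb E_{\mathbb Q}e^{tT}\le\exp((e^t-1)\mu)$ for $t\ge0$. If $m\ge\mu$, taking $e^t=m/\mu$ yields $\mathbb Q(T>m)\le(e\mu/m)^m$. If $m<\mu$, this bound is trivial.

The $b_j$ decrease, so on $\{T\le m\}$ we have
$$\log L\le\sum_jY_j\le\sum_{j\le m}b_j=\log M'.$$
Hence $\mathbb E_{\mathbb P}[L^2\mathbf 1\{T\le m\}]\le M'$. Split $\mathbb E_{\mathbb Q}G$ according to whether $T\le m$, and apply Cauchy–Schwarz. ∎

## Appendix B. Proofs of the Lower Bounds

For $q\in(0,1)$, let $p(q)\in(0,q)$ solve $\mathrm{kl}(q,p(q))=\sigma$, and put
$$\lambda(q)=\log\frac{q\,(1-p(q))}{(1-q)\,p(q)}.$$
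A *row of type $q$* has nominal mass $p(q)$ on a designated *low* state and the rest on a *high* state.

Suppose the high state's value exceeds the low state's by a gap $D>0$. By Lemma 4, the worst-case mass on the low state is then $q$, whatever $D$ is, and the temperature is $D/\lambda(q)$. For each $\lambda\ge2\sigma+4$, the same lemma gives $q_\lambda,u_\lambda\in(0,1/2)$ with $\lambda(q_\lambda)=\lambda(1-u_\lambda)=\lambda$ and
$$\frac\sigma\lambda\le q_\lambda\le\frac{2\sigma}\lambda,\qquad p(q_\lambda)\le2q_\lambda e^{-\lambda},\qquad \sigma e^{-\lambda}\le u_\lambda\le e^{\sigma-\lambda/2}.\tag{8}$$

All our instances start in a state $x$ and have two absorbing states $s_+$ and $s_-$. The reward is one in $s_+$ and zero elsewhere. Any row not specified below moves deterministically to $s_-$. Deterministic rows are flat.

The action matters at only one state and step, which we call the *decision*. In instance $\mathcal M_1$, action 1 is good there and all other actions are bad. In $\mathcal M_2$ the roles are reversed. Let $\bar p$ and $\bar q$ be the nominal and worst-case probabilities of reaching the decision.

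### B.1 Construction of the Hard RMDPs for Theorem 2

Index step $h$ by $n=H-h$. After the transition with index $n$, the state $s_+$ has value $n$ and $s_-$ has value $0$. Let $w_n$ be the optimal value of $x$ at that point, and put $z_n=n-w_n\ge0$.

Fix $\eta_0\in(\underline\eta,\overline\eta)$, and then a sufficiently large constant integer $n_0$. Let $n_1\in\{n_0+1,\dots,H\}$ be a parameter, with $n_1=H$ if $\overline\eta=\infty$.

**The decision** is at $x$ with index $n_0$. Its low state is $s_-$ and its high state is $s_+$. The good row has type $q_*=q_{n_0/\eta_0}$, and the bad row has type $q_*+\theta$. By continuity, there is a constant $\theta_0\in(0,1/n_0]$ such that both temperatures lie in $[\underline\eta,\overline\eta]$ for $0<\theta\le\theta_0$. By (8),
$$z_{n_0+1}=1+q_*n_0\le1+2\sigma\eta_0.$$

For $n=n_0+1,\dots,H-1$ in turn, define the row at $x$ by the first rule below that applies. The estimates follow from (8).

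1. **Fall**, if $z_n\ge n/2$, or if $n=H-1$ and $z_n\ge n_0/2$. Use low state $x$, high state $s_+$ and type $q_\lambda$, with $\lambda=z_n/\underline\eta$. Then
$$z_{n+1}=1+q_\lambda z_n\le1+2\sigma\underline\eta.$$

2. **Large rise**, if $n<n_1$. Use low state $s_-$, high state $x$ and type $1-u_\lambda$, with $\lambda=w_n/\overline\eta+2\sigma+2\log n$. Then
$$w_{n+1}=u_\lambda w_n\le1.$$

3. **Small rise**, otherwise. Use low state $s_-$, high state $x$ and type $q_\lambda$, with $\lambda=w_n/\overline\eta$. Then
$$z_{n+1}-z_n=1+q_\lambda w_n\in[1+\sigma\overline\eta,\ 1+2\sigma\overline\eta].$$

At a fall, $z_n\ge n_0/2$. At a rise, $w_n>n/2$. So every $\lambda$ is at least $2\sigma+4$ when $n_0$ is large. Every $\lambda$ is also $O(H)$, so Lemma 4 gives $P^\star_{\min}\ge e^{-CH}$.

**Verification of Assumption 1.** Suppose a policy takes a bad action with probability $\zeta$. This lowers the value at the decision by $\zeta\theta n_0\le1$. By induction on $n$, the value of $x$ is $w_n-\xi_n$ with $0\le\xi_n\le1$. Indeed, such a change keeps each gap positive, so the worst-case row is unchanged, and $\xi_{n+1}$ is $\xi_n$ times the worst-case probability of staying in $x$.

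The temperatures are then as follows.

- A fall has temperature $(z_n+\xi_n)/\lambda\in[\underline\eta,\ (1+2/n_0)\underline\eta]$.
- A small rise has temperature $(w_n-\xi_n)/\lambda\in[(1-2/n_0)\overline\eta,\ \overline\eta]$.
- A large rise has inverse temperature $\lambda/(w_n-\xi_n)\in[1/\overline\eta,\ 1/\overline\eta+O(n^{-1}\log n)]$, where the implied constant does not depend on $n_0$.

Since $\underline\eta<\overline\eta$, all temperatures lie in $[\underline\eta,\overline\eta]$ when $n_0$ is large. The same induction shows that the policy's suboptimality is exactly $\zeta\theta n_0\bar q$.

### B.2 Probabilities of Reaching the Decision

**Indices $n_0<n<n_1$.** If $n-1$ is the decision or a fall, then $z_n<n_0/2$, so $n$ is a large rise. If $n-1$ is a large rise, then $z_n\ge n-1$, so $n$ is a fall. The two moves therefore alternate, and
$$\sum_{\text{falls}}z_n\ge\frac{n_1^2}4-O(n_1),\qquad \sum_{\text{large rises}}w_n\le\frac{n_1^2}4+O(n_1).$$

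**Indices $n_1\le n\le H-1$.** Suppose this range is nonempty. It contains only falls and small rises. If $n<n'<H-1$ are consecutive falls in it, then
$$n'/2\le z_{n'}\le(1+2\sigma\overline\eta)(n'-n).$$
So the indices of these falls grow geometrically, and there are $O(\log H)$ of them.

Each small rise increases $z$ by at least $1+\sigma\overline\eta$. A fall decreases it by at most $z_n$. The special rule at $n=H-1$ ensures $z_H=O(1)$. Telescoping gives, for this range,
$$\sum_{\text{falls}}z_n\ge(1+\sigma\overline\eta)(H-n_1)-O(\log H).$$

**Combining the ranges.** By (8), the nominal probability of staying in $x$ at a fall is at most $e^{-z_n/\underline\eta}$. The worst-case probability of staying in $x$ is at least

- $\sigma\underline\eta/n$ at a fall,
- $\sigma e^{-2\sigma}n^{-2}e^{-w_n/\overline\eta}$ at a large rise,
- $e^{-2q_\lambda}\ge e^{-8\sigma\overline\eta/n}$ at a small rise.

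Multiplying these bounds, with $E=C(n_1+\log H)\log H$, we obtain
$$\bar p\le M^{-1}e^{-n_1^2/(4\underline\eta)+E},\qquad \bar q\ge e^{-n_1^2/(4\overline\eta)-E}.\tag{9}$$
When $\overline\eta=\infty$, (9) holds with $M$ replaced by $1$.

### B.3 Proofs of Theorem 2 and Corollary 2

**Theorem 2.** The function $p(\cdot)$ is smooth, so the KL divergence between the two decision rows is at most $C\theta^2$ in each direction. Apply Lemma 5 with $\theta=\min\{\theta_0,\ c(K\bar p)^{-1/2}\}$. This gives
$$R(K)\ge c\,\bar q\,\min\big\{K,\ \sqrt{K/\bar p}\big\}.\tag{10}$$
Part (a) follows from (9) and (10) with $n_1=H$.

For part (b), suppose first that $\kappa\le2$ or $K\le M$, and take $n_1=n_0+1$. Then $R(K)\ge e^{-C\log^2H}\min\{K,\sqrt{MK}\}$. In both cases the minimum is at least $\Phi(K)$.

Otherwise, put
$$T=\min\{\underline\eta\log(K/M),\ H^2/4\},\qquad n_1=\max\{n_0+1,\ \lceil2\sqrt T\rceil\}.$$
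Then $n_1\le H$, $n_1=O(1+\sqrt{\log K})$ and $n_1^2/4=T+O(n_1)$. Since $Me^{T/\underline\eta}\le K$, (9) and (10) give
$$R(K)\ge e^{-O(E)}\sqrt{MK}\,\exp\Big\{\frac T{2\underline\eta}-\frac T{\overline\eta}\Big\}.$$
Apart from the factor $e^{-O(E)}$, the right side equals $M^{1/\kappa}K^{1-1/\kappa}$ for the first value of $T$ and $e^{JH^2}\sqrt{MK}$ for the second. Both are at least $\Phi(K)$. ∎

**Corollary 2.** Under the first set of conditions, the error factor in Theorem 2(b) is $K^{-o(1)}$. The trivial bound $R(K)\le HK$ and Theorem 1(b) match the first two terms of $\Phi$. The third term is strictly smallest only if $\kappa>2$ and $\log(K/M)>H^2/(4\underline\eta)$. In that case $e^{O(H)}=K^{o(1)}$, and Theorem 1(a) matches it.

Under the second set of conditions, with $\overline\eta<\infty$, we have $M=K^{o(1)}$ and $e^{JH^2}\ge K^{1/2-1/\nu}$. Hence $\Phi(K)=K^{1-1/\nu+o(1)}$. The class with $\overline\eta=\infty$ contains every class with finite $\overline\eta$, so its regret is $K^{1+o(1)}$. ∎

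### B.4 Proof of Theorem 3

At moderate accuracy we cannot afford to lose a factor $1/H$ in $\bar q$ at each fall. We therefore give each fall many steps in which to occur, using a fourth state $y$.

Fix $\alpha\in(0,1/10)$ and let $H$ be large. Constants may now depend on $\alpha$, except those in $O(\alpha)$. Put
$$\Lambda=\log(H/\varepsilon),\qquad m=\lfloor(1-3\alpha)m_\varepsilon\rfloor,\qquad \ell=\lceil\alpha H/m\rceil.$$
Then $m\to\infty$ uniformly in $\varepsilon$.

**Construction.** The episode begins with $m$ blocks of $\ell+1$ steps each. The number of steps left after block $j$ is
$$n_j=H-j(\ell+1)\ge(1-\alpha)H-2j\ge2\alpha H.$$
Put $\lambda_j=(1-2\alpha)n_j/\underline\eta$ and $q_j=q_{\lambda_j}$. By (8), $\ell q_j=\Theta(1/m)$, so $\ell q_j\le\alpha$ for large $H$.

- During the first $\ell$ steps of block $j$, state $y$ stays in place. State $x$ has a row of type $q_j$ with low state $y$. Its high state is $x$, except at the last of these steps, where it is $s_+$.
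- At the final step of block $j<m$, state $y$ has a row of type $1-\alpha$, with low state $s_-$ and high state $x$.
- The decision is at $y$ in the final step of block $m$, with low state $s_-$ and high state $s_+$. The good row has type $1-\alpha$. The bad row has type $1-\alpha+\theta$, where $0<\theta\le\alpha/2$.

**Verification of Assumption 1.** For any policy, backward induction gives two bounds in block $j$. The value of $y$ is at most $\alpha n_j$ throughout the block. The value of $x$ is at least $(1-q_j)^\ell n_j\ge(1-\alpha)n_j$ during the first $\ell$ steps.

So the rows of type $q_j$ have gap at least $(1-2\alpha)n_j$, and hence temperature at least $\underline\eta$. The other random rows have gap at least $\alpha H$ and bounded $\lambda$. Their temperatures exceed $\underline\eta$ for large $H$.

All gaps are positive, so the worst-case kernel does not depend on the policy. A policy that takes a bad action with probability $\zeta$ therefore loses $\zeta\theta n_m\bar q$.

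**Reaching the decision.** We have
$$\bar q=\alpha^{m-1}\prod_j\big(1-(1-q_j)^\ell\big)\ge(c/m)^m.$$
By (8) and a union bound within each block, $\bar p\le\prod_j2\ell q_je^{-\lambda_j}\le e^{-\sum_j\lambda_j}$. Moreover,
$$\sum_j\lambda_j\ge\frac{(1-2\alpha)\,m\,((1-\alpha)H-m-1)}{\underline\eta}\ge(1-O(\alpha))\frac{m_\varepsilon(H-m_\varepsilon)}{\underline\eta}.$$

**Conclusion.** Since $m\le(1-3\alpha)\Lambda/\log\Lambda$, for large $H$ we have
$$\log(1/\bar q)\le m\log(m/c)\le(1-3\alpha)\Lambda.$$
Set $\theta=8\varepsilon/(n_m\bar q)$. Then $\theta\le(4/\alpha)e^{-3\alpha\Lambda}$, which is at most $\alpha/2$ for large $H$. The decision rows have KL divergence at most $C\theta^2$ in each direction. Lemma 5 with $\Delta=8\varepsilon$ gives
$$K_\varepsilon\ge\frac c{\bar p\,\theta^2}\ge\frac{c\,\bar q^{\,2}}{\bar p\,\varepsilon^2}.$$
Finally, $\log(1/\bar q)=O(m\log H)=o(m_\varepsilon(H-m_\varepsilon))$. Since $\alpha$ was arbitrary, the theorem follows. ∎

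## Appendix C. Proof of Theorem 4

The minimizer in (4) is $q\propto pe^{-V/\eta_h}$, and it satisfies (3) with $\sigma=0$. We define $\mathbb Q^\pi$ using these rows.

**Upper bound.** The proof of Lemma 3(b) applies with $\sigma=0$, so with $M=e^{H/\underline\eta}$. On $\mathcal E$, optimism holds as before. Let $g_0=(1-\tilde p/p)_+$ as in Lemma 2, and define $G_k$ using these functions. Since $g_0\le g$, (6) still holds. It remains to replace (5).

Put $\Delta_h=\overline V_h^k-V_h^{\pi^k}\in[0,H]$. At a state $s$, let $q$ be the minimizing row for $V^{\pi^k}_{h+1}$ and put $\gamma=q(g_0)$. Since $\tilde p\ge(1-g_0)p$,
$$\Delta_h(s)\le-\eta_h\log q\big((1-g_0)e^{-\Delta_{h+1}/\eta_h}\big).$$
If $\gamma\le1/2$, apply Jensen's inequality under $q'=(1-g_0)q/(1-\gamma)$. This gives
$$\Delta_h(s)\le-\eta_h\log(1-\gamma)+q'\Delta_{h+1}\le2\overline\eta\gamma+H\gamma+q\Delta_{h+1}.$$
If $\gamma>1/2$, then $\Delta_h(s)\le2H\gamma$. In both cases $\Delta_h(s)\le q\Delta_{h+1}+2(H+\overline\eta)\gamma$.

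Along a trajectory, each of the $H$ values of $g_0$ is at most $G_k$. Unrolling therefore gives $\Delta_1(s_1)\le2H(H+\overline\eta)\,\mathbb E_{\mathbb Q^{\pi^k}}G_k$. Step 3 of Section A.2 finishes the proof.

**Lower bound.** Use the states, rewards and pair of instances described at the start of Appendix B. The decision is at $x$ in the even step $h_0\in\{H-2,H-1\}$. The good action moves to $s_+$ with probability $1/2$, and the bad action with probability $1/2-\theta$, where $\theta\le1/4$. Otherwise they move to $s_-$. Their values differ by at least $c\theta$, and their KL divergences are at most $C\theta^2$.

Let $v_h$ be the optimal value of $x$ at step $h$. For $h<h_0$, let $p_h$ be the nominal probability of staying in $x$, and let $q_h$ be that probability under the minimizer in (4) for the optimal values. Put $\epsilon_h=(h+1)^{-2}$ and fix $t\in[0,1]$. Define the rows backward in time.

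- For odd $h$, the other successor is $s_+$. Choose $p_h$ so that $q_h=1-\epsilon_h$.
- For even $h$, the other successor is $s_-$. Set $p_h=1-t\epsilon_h$.

Put $\bar p=\prod_{h<h_0}p_h$ and $\bar q=\prod_{h<h_0}q_h$. Both are continuous in $t$.

For odd $h$, applying (3) at $s_+$ gives $v_h\ge H-h+\underline\eta\log\epsilon_h$. In particular, $v_1=H-O(1)$. Applying (3) at $x$ gives $\eta_h\log(q_h/p_h)=v_h-v_{h+1}$ for every $h<h_0$. Sum these identities, and use $v_{h_0}\le2$ and $\prod_h(1-\epsilon_h)\ge1/2$. The result is
$$\underline\eta\log(1/\bar p)-\overline\eta\log(1/\bar q)=H+O(1),\tag{11}$$
uniformly in $t$.

At $t=0$ we have $\bar q\ge1/2$, so (11) gives $1/\bar p\le Ce^{H/\underline\eta}$. At $t=1$ we have $v_h\le\overline\eta\log(1/\epsilon_h)$ for even $h<h_0$, so
$$\underline\eta\log(1/\bar p)\ge\sum_{\text{odd }h<h_0}(v_h-v_{h+1})\ge\frac{H^2}4-O(H\log H).$$
By continuity, for each $K$ in the stated range some $t$ gives $\bar p=1/K$. Then (11) gives $\bar q\ge c\,e^{H/\overline\eta}K^{-1/\kappa}$.

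Suppose a policy takes a bad action with probability $\zeta$. Using the same rows $q_h$ in the minimum (4) shows that it loses at least $c\zeta\theta\bar q$. Lemma 5, with $\theta$ a small constant, gives expected regret at least $cK\bar q$. ∎

## Appendix D. Technical Lemmas

**Lemma 4 (Two-point rows).** *The functions $p(\cdot)$ and $\lambda(\cdot)$ are smooth on $(0,1)$. A row of type $q$ with gap $D>0$ has temperature $D/\lambda(q)$ and worst-case mass $q$ on its low state. For $\lambda\ge2\sigma+4$, there are $q_\lambda,u_\lambda\in(0,1/2)$ that satisfy $\lambda(q_\lambda)=\lambda(1-u_\lambda)=\lambda$ and (8). Rows of these two types have both nominal probabilities at least $\sigma e^{-\lambda}/\lambda$.*

*Proof.* On $(0,q)$, the function $\mathrm{kl}(q,\cdot)$ decreases from $\infty$ to $0$ with nonzero derivative. This gives existence, uniqueness and smoothness of $p(q)$.

Tilting at temperature $D/\lambda(q)$ multiplies the odds of the low state by $e^{\lambda(q)}$, which turns $p(q)$ into $q$. The tilted row has divergence exactly $\sigma$, so Section 3.2 gives the second claim.

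Now fix $\lambda$, and for $q\in(0,1)$ put $p=qe^{-\lambda}/(1-q+qe^{-\lambda})$. Then
$$\mathrm{kl}(q,p)=F(q):=q\lambda+\log(1-q+qe^{-\lambda}).$$
We have $F(0)=F(1)=0$ and $F(1/2)\ge\lambda/2-\log2>\sigma$. So $F=\sigma$ has a root $q_\lambda<1/2$ and a root $1-u_\lambda>1/2$.

For $q\le1/2$, we have $q\lambda/2\le q(\lambda-2)\le F(q)\le q\lambda$ and $p\le2qe^{-\lambda}$. For $u\le1/2$,
$$\lambda/2+\log u\le F(1-u)=-u\lambda+\log(1-u+ue^\lambda)\le ue^\lambda.$$
These inequalities give (8). The last claim follows from (8), $p\ge qe^{-\lambda}$ and $1-p\ge1-q$. ∎

The final lemma is the standard two-point testing argument [16].

**Lemma 5 (Testing).** *Let $\mathcal M_1$ and $\mathcal M_2$ be as in Appendix B. Suppose the good and bad rows have KL divergence at most $d$ in each direction. Suppose also that taking a bad action with probability $\zeta$ costs at least $\zeta\Delta$. If $K\bar pd\le1/2$, then every policy computed from at most $K$ episodes has expected suboptimality at least $\Delta/4$, averaged over the two instances. In particular, every learner has expected regret at least $K\Delta/4$ on one of them.*

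*Proof.* Each episode reaches the decision with probability $\bar p$, whatever the policy. By the chain rule, the laws of the learner's history in the two instances have KL divergence at most $K\bar pd\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $\psi\in[0,1]$ be the probability that the computed policy assigns to action 1 at the decision. Then $\mathbb E_1[1-\psi]+\mathbb E_2[\psi]\ge1/2$, which proves the first claim. Summing it over the $K$ episodes proves the second. ∎
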